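# From local to global: Optimally rejecting random points on a sphere

Claude

*Autonomous unpublished manuscript*

**Abstract:** Uniform random points arrive on the $d$-dimensional sphere, $d\ge2$. Each is kept or discarded at once, with rejection probability at most $\rho\le 1/4$. We ask which points should be discarded in order to minimize the expected Riesz $s$-energy of the first $n\ge\rho^{-2}$ kept points. The answer changes at $s=d/3$. Above this exponent, discarding the candidates closest to earlier points is asymptotically optimal as $\rho\to0$, and we compute the leading constant. Below it, a range that contains the Fekete and Fejes Tóth problems, rules of this kind miss the optimal order. We give a balancing rule that attains this order for all $-2<s\le d/3$ simultaneously. In particular, the least expected excess over the offline minimum of the logarithmic energy is $\frac nd\ln\frac1\rho+O(n)$.

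**Keywords:** online distribution; sphere; rejection sampling; Riesz energy

**Mathematics Subject Classification:** 90C59, 68W27, 31C20, 60D05

## 1. Introduction

Rejection sampling is a cheap way to spread points over a sphere: draw a random candidate, test it against the points already placed, and draw again if it fails. Wang and Cen [1] analyze such an algorithm for the Fekete, Tammes, Thomson and Fejes Tóth problems. It has one parameter $\rho$, which bounds the probability of a rejection, and it uses the same distance test for all four objectives.

This raises a question. *For a given rejection probability, is a distance test the right test, and how well can the best test do?* We answer it in fixed dimension and for large $n$, where the guarantee of [1] does not apply (see [1, Remark 3.6]).

### 1.1. Background and classical problems

Let $m\ge3$ and $d=m-1$. Let $S$ be the unit sphere in $\mathbb R^m$, with uniform probability measure $\sigma$. For $s>-2$, define
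$$
E_s=\sum_{1\le i<j\le n}K_s(\|x_i-x_j\|),\qquad
K_s(t)=\begin{cases}t^{-s},&s>0,\\ -\ln t,&s=0,\\ -t^{-s},&-2<s<0.\end{cases}
$$
The classical problems are the following.

(i) The Fekete problem $(\mathrm F_n)$ maximizes the product of the distances, $F_n=e^{-E_0}$.

(ii) The Tammes problem $(\mathrm T_n)$ maximizes the least distance $T_n$.

(iii) The Thomson problem minimizes $E_1$, or more generally $E_s$ with $s>0$.

(iv) The Fejes Tóth problem $(\mathrm F_{n,q})$ maximizes $F_{n,q}=-E_{-q}$, where $0<q<2$.

A *$\rho$-sampler* places $x_1,x_2,\dots$ as follows. At step $j$ it chooses a measurable function $\chi_j:S\to[0,1]$, depending on $x_1,\dots,x_{j-1}$, with $\int\chi_j\,d\sigma\ge1-\rho$. It then draws independent uniform candidates $y$, accepts each with probability $\chi_j(y)$, and takes the first accepted one as $x_j$. The conditional density $f_j$ of $x_j$ therefore satisfies
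$$
\chi_j\le f_j\le(1-\rho)^{-1}.\tag{1.1}
$$
The sampler is allowed to know $n$ and $s$.

Let $u(t)$ be the measure of a cap $\{y\in S:\|x-y\|\le t\}$. A *distance test* accepts $y$ at step $j$ exactly when $\|y-x_i\|>t_j$ for all $i<j$, where the radii are fixed in advance and satisfy $(j-1)u(t_j)\le\rho$. The algorithm of [1] is a distance test, by [1, Lemma 3.3].

Put $I_s=\iint K_s(\|x-y\|)\,d\sigma\,d\sigma$ for $s<d$, and set $I_s=0$ for $s\ge d$. We measure a sampler by
$$
R_s=\mathbb E E_s-\tfrac12n^2I_s,
$$
and write $R_s^*$ for the infimum of $R_s$ over all $\rho$-samplers. For $s<d$, independent uniform points give $R_s=-nI_s/2$.

### 1.2. Related work

Offline energy asymptotics are surveyed by Brauchart, Hardin and Saff [2]. Online placement with a free choice of location is studied for dispersion in [3] and for greedy energy sequences in [4]. Expected energies are known for particular random constructions, such as jittered sampling [5] and the spherical ensemble [6]. These works do not limit the number of rejections.

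The closest work is that of Dwivedi, Feldheim, Gurel-Gurevich and Ramdas [7], who thin a uniform sequence in a cube online and obtain polylogarithmic box discrepancy. Our Algorithm 2 borrows their idea of pushing Haar coefficients toward zero, as well as their exponential moment method. We distribute the bias differently, concentrating it near one moving scale. Together with an exact energy identity, this avoids all logarithmic losses.

Further discrepancy results by thinning appear in [8–10]. Smirnov and Vershynin [11] prove a lower bound on the line by observing that a few changes cannot repair the counts in many small intervals. The same principle underlies one range of our Lemma 4.1. To our knowledge, neither the optimal energies under a rejection constraint nor the threshold $d/3$ have been determined before.

### 1.3. Our contribution and organization

Throughout, $0<\rho\le1/4$, $n\ge\rho^{-2}$, and
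$$
a=\frac sd,\qquad \omega=\lim_{t\to0}\frac{u(t)}{t^d}=\frac{\Gamma((d+1)/2)}{d\sqrt\pi\,\Gamma(d/2)}.
$$
The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $d$ and $s$. A term $o(1)$ tends to zero as $\rho\to0$, uniformly in $n\ge\rho^{-2}$. We write $v(\cdot)$ for the offline optimal value.

**Theorem 1.1.** *Let $d\ge2$, $0<\rho\le1/4$ and $n\ge\rho^{-2}$.*

*(i) For $-2<s\le d/3$,*
$$
\begin{aligned}
R_s^*&\asymp n(\rho^2n)^a &&\text{if } s<0,\\
R_0^*&=-\frac n{2d}\ln(\rho^2n)+O(n),\\
-R_s^*&\asymp n(\rho^2n)^a &&\text{if } 0<s\le d/3.
\end{aligned}
$$
*Algorithm 2, which uses neither $n$ nor $s$, satisfies the same estimates.*

*(ii) For $s>d/3$,*
$$
R_s^*=(1+o(1))\frac{\omega^a}{a^2-1}\,\rho^{1-a}n^{1+a}\quad(s\ne d),\qquad
R_d^*=\frac\omega2n^2\ln\frac n\rho+O(n^2).
$$
*Algorithm 1, which is a distance test, satisfies the same estimates.*

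*(iii) Every distance test satisfies*
$$
\Big|R_s+\frac n2I_s\Big|\le
\begin{cases}C\rho n,&-2<s<0,\\ C\rho n\ln(n/\rho),&s=0,\\ C\rho^{1-a}n^{1+a},&0<s<d.\end{cases}
$$

For $0<s<d/3$, parts (i) and (iii) show that a distance test obtains at most a fraction $C\rho^{1-3a}+C(\rho^2n)^{-a}$ of the optimal gain $-R_s^*$. This fraction vanishes when $n\to\infty$ and then $\rho\to0$.

The threshold has a simple explanation. The rejections can be used to remove the closest pairs, which gains about $\rho^{1-a}n^{1+a}$. They can instead be used to equalize the counts in regions holding $\rho^{-2}$ points or more, which gains about $\rho^{2a}n^{1+a}$. The two exponents agree at $a=1/3$. Our lower bounds show that no other use of the rejections gives a better order.

Sections 2 and 3 analyze the two algorithms. Section 4 proves the bounds for arbitrary samplers. Section 5 applies the results to the classical problems and to numerical integration, and Section 6 concludes.

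## 2. Rejecting the points by distance

For $j\ge2$, define $\delta_j$ by $(j-1)u(\delta_j)=\rho$. These are the largest radii that a distance test may use.

> **Algorithm 1: the calibrated distance test**
> 1. Draw $x_1$ uniformly from $S$.
> 2. For $j=2,3,\dots$, draw uniform candidates until one is farther than $\delta_j$ from all of $x_1,\dots,x_{j-1}$, and call it $x_j$.

Under $\sigma\otimes\sigma$, the variable $\xi=u(\|x-y\|)$ is uniform on $[0,1]$. Since $u(t)=\omega t^d(1+O(t^2))$, we have
$$
K_s(\|x-y\|)=(\omega/\xi)^a\big(1+O(\xi^{2/d})\big)\quad(s>0),\qquad |K_0(\|x-y\|)|\le C\ln(e/\xi).\tag{2.1}
$$
Let $h$ be a function on $S\times S$ with $0\le h\le A$ and $\iint h\le B$. The integral of $\xi^{-a}h$ is largest when $h$ is concentrated on the smallest values of $\xi$. Hence
$$
\iint K_s\,h\le CA^aB^{1-a}\qquad(0<s<d).\tag{2.2}
$$

For $s>0$, put $\lambda_j=K_s(\delta_j)\asymp(j/\rho)^a$. For a fixed $x\in S$, define
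$$
\gamma_j=(j-1)\int_{\|x-y\|\le\delta_j}K_s\,d\sigma(y),\qquad
\gamma_j'=(j-1)\int_{\|x-y\|>\delta_j}K_s\,d\sigma(y).
$$
Integrating (2.1) and summing over $j$ gives
$$
\begin{aligned}
\sum_{j=2}^n\gamma_j&=(1+o(1))\frac{\omega^a\rho^{1-a}n^{1+a}}{1-a^2}&&(0<a<1),\\
\sum_{j=2}^n\gamma_j'&=(1+o(1))\frac{\omega^a\rho^{1-a}n^{1+a}}{a^2-1}&&(a>1).
\end{aligned}\tag{2.3}
$$

Let $p_{ij}$ be the density of $(x_i,x_j)$ with respect to $\sigma\otimes\sigma$. Under a distance test each point is uniform, by rotation invariance, so (1.1) gives $p_{ij}\le(1-\rho)^{-1}$. The next lemma shows that the pairs are nearly independent. Its proof uses a standard disagreement coupling.

**Lemma 2.1.** *Every distance test satisfies $\sum_{i<j\le n}\|p_{ij}-1\|_{L^1}\le C\rho n$.*

*Proof.* Take two histories of length $k$ that differ only in their last point. Continue both, using a maximal coupling at each step.

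Suppose that they differ in $D$ positions before step $j$. Each of the two sets of acceptable candidates has measure at least $1-\rho$, and its part outside the other set has measure at most $Du(t_j)$. Thus the new points differ with probability at most $\kappa D/(j-1)$, where $\kappa=\rho/(1-\rho)\le1/3$.

Consequently, the expected number of differences before step $j$ is at most
$$
\prod_{l=k}^{j-2}(1+\kappa/l)\le2(j/k)^{1/3}.
$$
The $j$-th points therefore differ with probability at most $C\rho j^{-2/3}k^{-1/3}$.

Let $\nu_j^k$ be the conditional law of $x_j$ given $x_1,\dots,x_k$, and put $\Delta_j^k=\nu_j^k-\nu_j^{k-1}$. The measure $\nu_j^{k-1}$ is an average of $\nu_j^k$ over the values of $x_k$. So, in total variation norm and for every history,
$$
\|\Delta_k^k\|\le2,\qquad \sum_{j=k+1}^n\|\Delta_j^k\|\le \varepsilon_k:=C\rho(n/k)^{1/3}.
$$
For $i<j$, the law of $(x_i,x_j)$ is $\mathbb E[\nu_i^i\otimes\nu_j^i]$. Since $\nu_j^0=\sigma$ and martingale increments at different times are orthogonal, this law equals
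$$
\sigma\otimes\sigma+\sum_{k=1}^i\mathbb E[\Delta_i^k\otimes\Delta_j^k].
$$
The sum in the lemma is thus at most $\sum_k(2+\varepsilon_k)\varepsilon_k\le C\rho\sum_{k\le n}(n/k)^{2/3}\le C\rho n$. □

*Proof of Theorem 1.1(iii).* For $s<d$,
$$
R_s+\frac n2I_s=\sum_{i<j}\iint K_s\,(p_{ij}-1).\tag{2.4}
$$
The function $h=\sum_{i<j}|p_{ij}-1|$ satisfies $h\le n^2$ and $\iint h\le C\rho n$. For $s>0$, apply (2.2). For $s=0$, the same rearrangement with (2.1) gives $C\rho n\ln(n/\rho)$. For $s<0$, the kernel is bounded. □

**Theorem 2.2.** *Algorithm 1 satisfies*
$$
R_s\le\begin{cases}
-\sum_j\gamma_j+C\rho n^{1+a},&0<s<d,\\
\frac\omega2n^2\ln(n/\rho)+Cn^2,&s=d,\\
(1-\rho)^{-1}\sum_j\gamma_j',&s>d.
\end{cases}
$$

*Proof.* For $i<j$, the density $p_{ij}$ vanishes where $\|x-y\|\le\delta_j$ and is at most $(1-\rho)^{-1}$ elsewhere. This proves the case $s>d$.

Now put $h=\sum_{i<j}(p_{ij}-1)_+$. Then $h\le\rho n^2$, and $\iint h\le C\rho n$ by Lemma 2.1. For $0<s<d$, (2.4) gives $R_s\le-\sum_j\gamma_j+\iint K_sh$, and (2.2) bounds the last term by $C\rho n^{1+a}$.

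For $s=d$, we have $R_d\le\sum_j\gamma_j'+\iint K_dh$. On the support of $h$, $K_d\le\lambda_n\le Cn/\rho$, so the last term is at most $Cn^2$. Finally, (2.1) gives $\gamma_j'\le(j-1)(\omega\ln(n/\rho)+C)$. □

With (2.3), this proves the upper bounds in Theorem 1.1(ii). It also shows that, for small $\rho$, Algorithm 1 has the optimal order at the critical exponent $s=d/3$.

## 3. Rejecting the points by imbalance

We need a binary tree of cells. Its root is $S$, and every cell $Q$ is split into two children. A cell of depth $k$ must have measure $2^{-k}$ and diameter at most $C2^{-k/d}$.

To construct the tree, first split $S$ into hemispheres. The radial equal-area projection is a bi-Lipschitz map from a hemisphere onto a $d$-dimensional ball. By [12], there is a bi-Lipschitz volume-preserving map from the ball onto a cube. Bisect the cube in each coordinate in turn, and pull the resulting boxes back to the hemisphere.

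Let $h_Q$ equal $1$ on one child of $Q$, $-1$ on the other, and $0$ elsewhere. Write $Q_k(y)$ for the cell of depth $k$ containing $y$, and set $\operatorname{sgn}0=0$.

> **Algorithm 2: the balancing test.** At step $j=1,2,\dots$:
> 1. Put $J_j=\lfloor\log_2(\rho^2j)\rfloor$. For $0\le k\le J_j$, put
> $$\beta_{k,j}=\frac{\rho}{(J_j-k+1)(J_j-k+2)},$$
> and put $\beta_{k,j}=0$ for all other $k$.
> 2. With $Z_Q=\sum_{i<j}h_Q(x_i)$, define
> $$f_j(y)=\prod_{k\ge0}\Big(1-\beta_{k,j}\operatorname{sgn}(Z_{Q_k(y)})\,h_{Q_k(y)}(y)\Big).$$
> 3. Draw uniform candidates $y$, accepting each with probability $(1-\rho)f_j(y)$. Call the first accepted one $x_j$.

The function $f_j$ is the density of a random descent through the tree that favors the less occupied child. Since $\sum_k\beta_{k,j}\le\rho$, every partial product lies between $1-\rho$ and $e^\rho\le(1-\rho)^{-1}$. Thus Algorithm 2 is a $\rho$-sampler. Testing a candidate uses only the counters along one branch.

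Fix $n$ and put $J=J_n\ge0$. The joint density of $x_1,\dots,x_n$ depends only on their cells of depth $J+1$. It is invariant under all automorphisms of the tree down to that depth, because exchanging the two subtrees of $Q$ changes the signs of both $Z_Q$ and $h_Q$. In particular, each $x_j$ is uniform, and
$$
\tau_k=\frac{2^k}n\,\mathbb E\Big(\sum_{i\le n}h_Q(x_i)\Big)^2
$$
is the same for all cells $Q$ of depth $k\le J$.

**Lemma 3.1.** *For $0\le k\le J$ and $l=J-k$,*
$$
\tau_k\le\min\{1,\ 9(l+1)^2(l+2)^22^{-l}\}.
$$

*Proof.* Fix $Q$ of depth $k$. Let $\pi_j$ be the conditional probability that $x_j\in Q$ given the past, so that $\frac342^{-k}\le\pi_j\le\frac432^{-k}$. If $x_j\in Q$, then $Z=Z_Q$ changes by $\pm1$, with conditional mean $-\beta_{k,j}\operatorname{sgn}Z$. Hence the conditional mean increment of $Z^2$ is at most $\pi_j$. As $\mathbb E\pi_j=2^{-k}$, we obtain $\tau_k\le1$.

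Put $\beta=\beta_{k,n}\le\rho/2$, $\eta=2^{-k}\beta^2$ and $Y=\cosh(\beta Z)$. The conditional mean increment of $Y$ at step $j$ is
$$
\pi_j\big[(\cosh\beta-1)Y-\beta_{k,j}\sinh\beta\,|\sinh(\beta Z)|\big],
$$
and $\cosh\beta-1\le\frac23\beta^2$.

While $j<2^k\rho^{-2}$, the increment is at most $\eta Y$. So $\mathbb EY\le e^{\beta^2/\rho^2}<2$ during these steps.

For $2^k\rho^{-2}\le j\le n$, we have $\beta_{k,j}\ge\beta$. Since $|\sinh(\beta Z)|\ge Y-1$, the increment is then at most
$$
\pi_j\beta^2(1-Y/3)\le\eta\,(4/3-Y/4).
$$
By induction, $\mathbb EY\le16/3$ up to step $n$. Therefore $\mathbb EZ^2\le9/\beta^2$, and the second bound follows from $2^J\le\rho^2n$. □

We next recall the classical representation of $K_s$ by Gaussians:
$$
K_s(t)=c_s\int_0^\infty\big(e^{-t^2/r^2}-e_s(r)\big)r^{-s-1}\,dr.\tag{3.1}
$$
Here $c_s>0$, with $c_0=1$ and $c_s=2/\Gamma(s/2)$ for $s>0$. The function $e_s(r)$ equals $0$ for $s>0$, $e^{-1/r^2}$ for $s=0$, and $1$ for $s<0$. Gaussian kernels are positive definite. Hence, for $-2<s<d$, we have $\iint K_s\,h(x)h(y)\ge0$ whenever $h$ is bounded and has mean zero.

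**Theorem 3.2.** *Algorithm 2 satisfies*
$$
R_s\le\begin{cases}
Cn(\rho^2n)^a,&-2<s<0,\\
-\frac n{2d}\ln(\rho^2n)+Cn,&s=0,\\
-cn(\rho^2n)^a,&0<s<d.
\end{cases}
$$

*Proof.* Let $G_k(x,y)=2^k$ if $x$ and $y$ lie in the same cell of depth $k$, and let $G_k(x,y)=0$ otherwise. Then
$$
G_{k+1}-G_k=2^k\sum_{\operatorname{depth}Q=k}h_Q\otimes h_Q.
$$
By the tree symmetry, $\sum_{i\ne j}p_{ij}(x,y)$ depends only on the largest depth $k\le J+1$ at which $x$ and $y$ share a cell. It is therefore a linear combination of $G_0,\dots,G_{J+1}$. Integrating against $1$ and against $h_Q\otimes h_Q$ identifies the coefficients:
$$
\sum_{i\ne j}p_{ij}=n(n-1)-n\sum_{k=0}^J(1-\tau_k)(G_{k+1}-G_k).
$$
Put $L_k=\iint K_sG_k$, so that $L_0=I_s$. We obtain the exact identity
$$
-\frac2nR_s=L_0+\sum_{k=0}^J(1-\tau_k)(L_{k+1}-L_k).\tag{3.2}
$$
Every term of the sum is nonnegative, by Lemma 3.1 and the positivity stated after (3.1). Also, $L_k$ is an average of the decreasing kernel $K_s$ over pairs in a common cell, so
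$$
L_k\ge K_s(C2^{-k/d}).\tag{3.3}
$$

Choose $\theta\in(1/2,1)$, with $\theta2^{|a|}<1$ if $s<0$. This is possible because $|s|<2\le d$ in that case. By Lemma 3.1, there is a constant $l_0$ such that $\tau_k\le\theta^{J-k}$ whenever $J-k\ge l_0$. Put $M=\max\{0,J-l_0\}$, so that $2^M\asymp\rho^2n$.

In (3.2), discard the terms with $k\ge M$, use $\tau_k\le\theta^{M-k}$ in the others, and sum by parts. This gives
$$
-\frac2nR_s\ge\theta^ML_0+(1-\theta)\sum_{k=1}^M\theta^{M-k}L_k=:\sum_{k=0}^Mw_kL_k.
$$
The weights sum to $1$ and satisfy $w_k\le\theta^{M-k}$ and $w_M\ge1-\theta$. We now insert (3.3).

- For $s>0$, the term $k=M$ alone is at least $c2^{Ma}$.
- For $s=0$, the sum is at least $\frac{\ln2}d\sum_kkw_k-C\ge\frac{M\ln2}d-C$.
- For $s<0$, it is at least $-C2^{Ma}\sum_k(\theta2^{|a|})^{M-k}\ge-C2^{Ma}$.

These are the three asserted bounds. □

## 4. The limits of an arbitrary sampler

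Fix any $\rho$-sampler. We first bound what it can achieve at a single scale $r>0$. Put
$$
g_r(x,y)=e^{-\|x-y\|^2/r^2},\qquad \bar g_r=\int g_r(x,y)\,d\sigma(y)\le Cr^d,
$$
$$
D(r)=\mathbb E\sum_{i\ne j}g_r(x_i,x_j)-n^2\bar g_r,\qquad \mu=nr^d.
$$
The parameter $\mu$ measures the number of points at scale $r$. For $s<d$, (3.1) yields
$$
2R_s=c_s\int_0^\infty\big(D(r)+ne_s(r)\big)r^{-s-1}\,dr,\qquad r^{-s-1}dr=\frac{n^a}d\mu^{-a-1}d\mu.\tag{4.1}
$$

**Lemma 4.1.** *For all $r>0$, we have $D(r)\ge-n$ and $D(r)\ge-Cn\mu$. For $\rho\le\mu\le\rho^{-2}$,*
$$
D(r)\ge-Cn\rho^{3/4}\big(\mu^{1/4}+\mu^{3/8}\big).\tag{4.2}
$$
*Consequently, for all $r>0$,*
$$
D(r)\ge-Cn(\rho^2\mu)^{1/3}.\tag{4.3}
$$

*Proof.* The kernel $g_r-\bar g_r$ is positive definite, because $g_r$ is positive definite and has constant potential $\bar g_r$. This gives $D(r)\ge-n$. The bound $D(r)\ge-n^2\bar g_r\ge-Cn\mu$ is immediate.

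Inequality (4.3) follows from these two bounds and (4.2), by considering the four ranges separated by $\mu=\rho,1,\rho^{-2}$. It remains to prove (4.2).

Let $y_1,\dots,y_N$ be the first $N=n+\lceil2\rho n\rceil$ candidates, letting the sampler accept everything after step $n$. The number of rejections among them is dominated by a binomial variable of mean $\rho N\le1.6\rho n$. By Chernoff's bound, $x_1,\dots,x_n$ all occur among these candidates except with probability $e^{-c\rho n}\le e^{-c\sqrt n}$.

On the exceptional event, replace $x_1,\dots,x_n$ by $y_1,\dots,y_n$. This changes $D(r)$ by $O(1)$, which (4.2) absorbs. We may thus assume that the points are $\{y_i:i\in A\}$ for a random set $A\subset\{1,\dots,N\}$ of size $n$. Its complement $B$ has size $N-n\le3\rho n$.

*Case 1: $\rho\le\mu\le1$.* For an index set $X$, put
$$
P(X)=\sum_{i\ne j\in X}\big(g_r(y_i,y_j)-\bar g_r\big).
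$$
Let $U_i=\sum_{j\le N,\,j\ne i}(g_r(y_i,y_j)-\bar g_r)$. Then
$$
P(A)=P(A\cup B)-2\sum_{i\in B}U_i+P(B).
$$
The first term has mean zero, and positive definiteness gives $P(B)\ge-|B|$.

Given $y_i$, the summands of $U_i$ are independent, centered and bounded by $1$, with variance at most $\bar g_r$. Hence $\mathbb EU_i^4\le N\bar g_r+3(N\bar g_r)^2\le C\mu$. By Hölder's inequality,
$$
\mathbb E\sum_{i\in B}|U_i|\le|B|^{3/4}(CN\mu)^{1/4}\le Cn\rho^{3/4}\mu^{1/4}.
$$
Finally, $D(r)=\mathbb EP(A)-n\bar g_r$, and both $|B|$ and $n\bar g_r$ are at most $Cn\rho^{3/4}\mu^{1/4}$.

*Case 2: $1\le\mu\le\rho^{-2}$.* For $z\in\mathbb R^m$, let $\phi_z(x)=e^{-2\|x-z\|^2/r^2}$. There is a multiple $\nu$ of Lebesgue measure such that
$$
g_r(x,y)=\int\phi_z(x)\phi_z(y)\,d\nu(z),\qquad \int\phi_z(x)\,d\nu(z)=2^{m/2}.
$$
Put $b(z)=\int\phi_z\,d\sigma\le Cr^d$, and define
$$
T(z)=\sum_{i\le N}\phi_z(y_i)-nb(z),\qquad W(z)=\sum_{i\in B}\phi_z(y_i)\ge0.
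$$
Then $D(r)+n=\mathbb E\int(T-W)^2d\nu$. Pointwise,
$$
(T-W)^2\ge T^2-2|T|\min\{W,|T|\}\ge T^2-2W^{3/4}|T|^{5/4}.\tag{4.4}
$$
We have $\int W\,d\nu\le C\rho n$, and
$$
\mathbb E\int T^2d\nu\ge\int\operatorname{Var}T\,d\nu=N(1-\bar g_r)\ge n-C\mu.
$$
Rosenthal's inequality [13] states that independent centered variables satisfy
$$
\mathbb E\Big|\sum X_i\Big|^5\le C\Big(\sum\mathbb EX_i^2\Big)^{5/2}+C\sum\mathbb E|X_i|^5.
$$
Since $0\le\phi_z\le1$ and $\mathbb ET=(N-n)b$, it gives
$$
\mathbb E|T|^5\le C\big((nb)^{5/2}+nb+(\rho nb)^5\big)\le C\mu^{3/2}nb.
$$
In the last step we used $nb\le C\mu$ and $1\le\mu\le\rho^{-2}$. Thus $\mathbb E\int|T|^5d\nu\le Cn\mu^{3/2}$. Applying Hölder's inequality to (4.4), we obtain
$$
D(r)\ge-C\mu-C(\rho n)^{3/4}(n\mu^{3/2})^{1/4}.
$$
As $\mu^{5/8}\le\rho^{-5/4}\le n\rho^{3/4}$, both terms are $O(n\rho^{3/4}\mu^{3/8})$. □

*Proof of Theorem 1.1(i).* Theorem 3.2 gives the upper bounds. For the lower bounds, use (4.1) and put $r_*=(\rho^2n)^{-1/d}\le1$.

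If $s<0$, then $D(r)+n\ge0$ for all $r$. By (4.3), $D(r)+n\ge n/2$ for $r\le cr_*$. Hence $R_s\ge cnr_*^{-s}=cn(\rho^2n)^a$.

If $s=0$, the range $r\le r_*$ contributes at least $-Cn$, by (4.3). For $r>r_*$ we have $D(r)+ne^{-1/r^2}\ge-n\min\{1,r^{-2}\}$. Therefore $2R_0\ge-n\ln(1/r_*)-Cn$.

If $0<a<1/3$, then
$$
R_s\ge-Cn^{1+a}\int_0^\infty\min\{1,(\rho^2\mu)^{1/3}\}\,\mu^{-a-1}d\mu\ge-Cn^{1+a}\rho^{2a}.
$$

If $a=1/3$, we use (4.2) in the middle range and obtain
$$
-R_s\le Cn^{4/3}\Big(\int_0^\rho\mu^{-1/3}d\mu+\rho^{3/4}\int_\rho^{\rho^{-2}}(\mu^{1/4}+\mu^{3/8})\mu^{-4/3}d\mu+\int_{\rho^{-2}}^\infty\mu^{-4/3}d\mu\Big).
$$
Each of the three terms in parentheses is $O(\rho^{2/3})$. □

**Remark 4.2.** The proof of Lemma 4.1 allows any random choice of $A$. The lower bounds in Theorem 1.1(i) therefore hold even if one sees $n+\lceil2\rho n\rceil$ candidates in advance and keeps the best $n$.

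For the sharp constant above the threshold, we also need an estimate for a single step.

**Lemma 4.3.** *Let $0\le V\le\lambda$ be a function of distance, and put $\bar V=\int V(\|x-y\|)\,d\sigma(y)$. Then*
$$
\mathbb E\sum_{i<j}V(\|x_i-x_j\|)\ge(j-1)\bar V-\lambda\rho-\frac{(j-1)^2\bar V^2}\lambda,
$$
*where $j$ is fixed and the sum is over $i$.*

*Proof.* Put $V_i(y)=V(\|x_i-y\|)$ and $W=\sum_{i<j}V_i$. By (1.1),
$$
\int Wf_j\,d\sigma\ge\int W\chi_j\,d\sigma\ge(j-1)\bar V-\lambda\rho-\int(W-\lambda)_+\,d\sigma.
$$
Numbers $q_i\in[0,1]$ satisfy $\sum q_i-\sum_{i<l}q_iq_l\le1-\prod(1-q_i)\le1$. Hence $(W-\lambda)_+\le\lambda^{-1}\sum_{i<l}V_iV_l$. For each fixed $y$, (1.1) gives $\mathbb E[V_i(y)V_l(y)]\le\frac{16}9\bar V^2$. There are at most $(j-1)^2/2$ pairs, and the lemma follows. □

*Proof of Theorem 1.1(ii).* Only the lower bounds remain.

*Case 1: $1/3<a<1$.* Define $r_0$ by $nr_0^d=\sqrt\rho$. Write $K_s=K'+K''$, where $K'$ is the part of (3.1) with $r\le r_0$. By (4.3), the contribution of $K''$ to $R_s$ is at least
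$$
-Cn^{1+a}\rho^{2/3}\int_{\sqrt\rho}^\infty\mu^{-a-2/3}d\mu\ge-Cn^{1+a}\rho^{5/6-a/2}.
$$
We have $0\le K'\le K_s$, and the mean $I'$ of $K'$ is at most $C(\sqrt\rho/n)^{1-a}$. Apply Lemma 4.3 with $V=\min\{K',\lambda_j\}$ and $\lambda=\lambda_j$. Since $\bar V\ge I'-\int(K_s-\lambda_j)_+\,d\sigma$,
$$
(j-1)\bar V-\lambda_j\rho\ge(j-1)I'-\gamma_j.
$$
Moreover, $(j-1)^2\bar V^2/\lambda_j\le j^2I'^2/\lambda_j\le C\rho n^a$. Summing over $j$ and using $nI'\le C\rho n^{1+a}$, we find
$$
R_s\ge-\sum_j\gamma_j-Cn^{1+a}\big(\rho+\rho^{5/6-a/2}\big).
$$
Both error exponents exceed $1-a$, the second precisely because $a>1/3$. Now apply (2.3).

*Case 2: $a>1$.* Take $V=\min\{K_s,\lambda_j\}$ and $\lambda=\lambda_j$. Then $(j-1)\bar V-\lambda_j\rho=\gamma_j'$, and $\gamma'_j\asymp\lambda_j\rho$ by (2.1). The last term in Lemma 4.3 is therefore $O(\rho\gamma_j')$. Hence $R_s\ge(1-C\rho)\sum_j\gamma_j'$, and (2.3) applies.

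*Case 3: $a=1$.* Define $r_1$ by $nr_1^d=\rho$. Keeping only the range $r_1\le r\le1$ in (3.1) gives
$$
2R_d\ge c_d\int_{r_1}^1\big(n^2\bar g_r+D(r)\big)r^{-d-1}dr.
$$
Here $\bar g_r=\Gamma(1+d/2)\,\omega r^d(1+O(r^2))$ and $c_d\Gamma(1+d/2)=d$. The first term thus contributes $\omega n^2\ln(n/\rho)+O(n^2)$. By (4.3), the second contributes at least $-Cn^2\rho^{2/3}\int_\rho^\infty\mu^{-5/3}d\mu\ge-Cn^2$. □

## 5. Application to the classical problems

We keep the assumptions $d\ge2$, $\rho\le1/4$ and $n\ge\rho^{-2}$. The offline values satisfy [2, Eq. (6) and Proposition 2]
$$
-\ln v(\mathrm F_n)=\frac{n^2}2I_0-\frac n{2d}\ln n+O(n),\qquad
-\frac{n^2}2I_{-q}-v(\mathrm F_{n,q})\asymp n^{1-q/d}.
$$
Comparing these with Theorem 1.1 gives the first three corollaries.

**Corollary 5.1.** *For the Fekete problem, Algorithm 2 satisfies*
$$
\mathbb E\ln\frac{v(\mathrm F_n)}{F_n}=\frac nd\ln\frac1\rho+O(n),
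$$
*and no $\rho$-sampler improves this by more than $O(n)$. For every distance test, the left side is $\frac{1+O(\rho)}{2d}\,n\ln n+O(n)$.*

**Corollary 5.2.** *For the Fejes Tóth problem with $0<q<2$, Algorithm 2 satisfies*
$$
v(\mathrm F_{n,q})-\mathbb EF_{n,q}\le C\rho^{-2q/d}n^{1-q/d}.
$$
*For sufficiently small $\rho$, this order is optimal among $\rho$-samplers, and every distance test has an expected deficit of order $n$.*

**Corollary 5.3.** *For the Thomson problem in $\mathbb R^3$, Algorithm 1 is asymptotically optimal among $\rho$-samplers, with*
$$
\mathbb EE_1=\frac{n^2}2-\Big(\frac23+o(1)\Big)\sqrt\rho\;n^{3/2}.
$$
*For the same energy $E_1$ in $\mathbb R^m$ with $m\ge5$, the fraction of the optimal gain obtained by a distance test tends to zero as $n\to\infty$ and then $\rho\to0$.*

The Tammes problem belongs to the local side of the threshold.

**Theorem 5.4.** *Algorithm 1 always gives $T_n\ge\delta_n=(1+o(1))(\rho/(\omega n))^{1/d}$. For every $\varepsilon>0$ and all sufficiently small $\rho$, every $\rho$-sampler satisfies*
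$$
\Pr\big(T_n>(1+\varepsilon)\delta_n\big)\le C_\varepsilon\rho.
$$

*Proof.* The first statement holds because $\delta_j$ decreases.

For the second, put $t=(1+\varepsilon)\delta_n$. For small $\rho$, we have $u(t)\ge(1+\varepsilon)\rho/n$. Choose $\eta>0$ with $(1-2\eta)(1+\varepsilon)\ge1+\eta$. Let $P_j$ count the pairs among $x_1,\dots,x_j$ at distance at most $2t$. By (1.1), $\mathbb EP_n\le C_\varepsilon\rho n$.

Suppose that $j-1\ge(1-\eta)n$ and $P_{j-1}\le\eta n$. By Bonferroni's inequality, the caps of radius $t$ about the earlier points cover a set of measure at least
$$
(j-1-P_{j-1})\,u(t)\ge(1+\eta)\rho.
$$
By (1.1), $x_j$ lies in this set with conditional probability at least $\eta\rho$. Therefore
$$
\Pr(T_n>t)\le\Pr(P_n>\eta n)+(1-\eta\rho)^{\eta n-1}\le C_\varepsilon\rho,
$$
where we used Markov's inequality and $\rho n\ge1/\rho$. □

We end with numerical integration. Let $d/2<\alpha<d/2+1$ and $s=d-2\alpha$. By [14], the Sobolev space $H^\alpha(S)$ has an equivalent norm in which the squared worst-case error of the equal-weight rule on $x_1,\dots,x_n$ is $2n^{-2}(E_s-n^2I_s/2)$. Its expectation is $2R_s/n^2$, so Theorem 1.1 applies directly.

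**Corollary 5.5.** *For $d/2<\alpha<d/2+1$, the least root mean square worst-case error of the equal-weight rule in $H^\alpha(S)$, over all $\rho$-samplers, has order*
$$
\rho^{1-2\alpha/d}\,n^{-\alpha/d}.
$$
*Algorithm 2 attains this order for all these $\alpha$ at once. For sufficiently small $\rho$, every distance test has error of order $n^{-1/2}$.*

Thus, for any fixed rejection probability, balancing recovers the rate $n^{-\alpha/d}$ of optimal point sets [14] in this range of smoothness.

## 6. Conclusions

We determined how a small rejection probability should be spent when random points are placed on a sphere one at a time. As $\rho\to0$, the calibrated distance test is optimal to leading order for $s>d/3$ and for the Tammes problem. For $-2<s<d/3$, distance tests miss the optimal order, and a single balancing test attains it.

Several matters are left open. Our constants depend on the dimension. For $s\le d/3$ with $s\ne0$, we have found the order of $R_s^*$ but not its leading constant. We also do not know whether one sampler can attain the optimal order for all the energies and the Tammes problem simultaneously.
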